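\documentclass{amsart}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amssymb,amsfonts}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem*{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CP}{\mathbb{CP}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\SPD}{SPD}
\DeclareMathOperator{\Null}{Null}
\DeclareMathOperator{\Range}{Range}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}

\title{Exact Active Subspaces over Shape Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The intrinsic active subspace of a response on a Riemannian $n$-manifold is read from the second moment $G_0$ of its gradient, parallel transported to a central point. In Euclidean space every subspace is the active subspace of some ridge function. We determine which subspaces, and which responses, occur over the curved domains of shape analysis. Over the Grassmannian of $q$-planes in $\R^{m+q}$ ($m\geq q\geq 2$, $m\geq3$), $G_0$ has two zero eigenvalues exactly when the response is a function of the $q\times q$ minors of a proper row projection of the Cayley coordinate. Over Kendall's space of planar shapes with at least four landmarks, the minors are replaced by Hermitian squares. In both cases the center must be a critical point, so a response with nonzero gradient at the center has at least $n-1$ active directions. Over positive-definite matrices of order at least three, three zero eigenvalues force a function of the determinant. Over the planar preshape sphere, a nonconstant function of shape has no inactive direction at all. The results hold for $C^1$ responses and at every radius below the injectivity radius. The main step is to compute the distribution generated by an arbitrary pair of transported directions, through a normal form at infinity.
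\end{abstract}

\maketitle

\section{Introduction}
A zero eigenvalue of the average gradient outer product identifies a direction that a computational model ignores. Over a Euclidean domain any collection of directions can be ignored, and the resulting ridge functions are the model class behind active subspaces \cite{constantine2014}. Grey \cite{grey2026} carries the outer product to Riemannian manifolds by parallel transport, with shape analysis as the intended application. We identify the corresponding model class over those domains and find that curvature makes it very small. We recall the construction (section~\ref{sec:setting}), classify its ridge functions (section~\ref{sec:results}), and work through examples over the Grassmannian of $2$-planes (section~\ref{sec:examples}). Appendices~\ref{app:frame} and~\ref{app:infinity} develop the tools, and Appendix~\ref{app:proofs} proves the statements of the main text.

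\subsection{Riemannian active subspaces}\label{sec:setting}
Throughout, $\mathcal{M}$ is a Riemannian $n$-manifold and $\mathcal{X}$ is the closed geodesic ball about $p_0$ of radius $R>0$, with $R$ less than the injectivity radius. We fix any probability measure $\mu$ with support $\mathcal{X}$ and a response $f\in C^1(\mathcal{X})$. Let $\mathcal{P}_p:T_p\mathcal{M}\to T_{p_0}\mathcal{M}$ be parallel transport along the radial geodesic. The matrix introduced in \cite[Def.~2]{grey2026} is
\[
G_0=\int_{\mathcal{X}}\mathcal{P}_p[\nabla f(p)]\otimes\mathcal{P}_p[\nabla f(p)]\,d\mu(p),
\]
with eigenvalues $\lambda_1\geq\dots\geq\lambda_n\geq0$. Each $v\in T_{p_0}\mathcal{M}$ extends to the \textit{transported field} $X_v(p)=\mathcal{P}_p^{-1}[v]$, and $v^{\top}G_0v=\int(X_vf)^2d\mu$. Consequently
\begin{equation}\label{eq:null}
\Null(G_0)=\{v\,:\,X_vf\equiv0\text{ on }\mathcal{X}\},
\end{equation}
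independently of $\mu$. We call these directions \textit{inactive} and call $\Range(G_0)$ the \textit{exact active subspace}.

\subsection{Related work}
The closest earlier result is the dichotomy in \cite{grey2026}. A response is annihilated by all Lie brackets of its inactive fields. If these brackets span a distribution of constant rank, then either they foliate the domain and $f$ is constant on the leaves, or they span every direction and $f$ is constant. The distribution is not computed there, and the numerical examples live on the $2$-sphere, where a nonconstant response cannot have two inactive fields to bracket. To our knowledge it has not been computed since for any domain treated in Theorems~\ref{thm:kendall}--\ref{thm:spd}.

Non-integrable distributions also enter dimension reduction through principal subbundles \cite{akhoj2023}. Those are estimated from a point cloud, whereas ours are fixed by the geometry and a subspace. Gradient-based nonlinear feature maps \cite{bigoni2022,nouy2025} avoid the issue, since they parametrize the features and so are integrable by construction.

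On a symmetric space the transported fields are the infinitesimal form of Bruck-loop, or gyrogroup, addition \cite{kim2011}. In constant curvature they are known to be conformal multiples of constant fields; see the parallel-transport theorem of \cite{ganea2018} for the Poincar\'e ball. Lemma~\ref{lem:cayley}(i) and Prop.~\ref{prop:sphere}(i) are the spherical form of that fact and serve only as a baseline. A classical precedent for the special role of constant curvature is Cartan's axiom of planes \cite{cartan1946}. It concerns submanifolds tangent to prescribed planes, while the level sets of a response may be much larger than the inactive planes they contain. Our method combines two standard devices: expansion in exponentials of roots, as used by Harish-Chandra for spherical functions \cite[Ch.~IV]{helgason1984}, and Poincar\'e's removal of non-resonant terms \cite[Ch.~5]{arnold1988}.

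\subsection{Contributions}
This article provides:
\begin{itemize}
\item the generic bracket closure of \textit{every} pair of transported fields over real Grassmannians, and of every pair independent of the scaling direction over positive-definite matrices (Thm.~\ref{thm:brackets});
\item a classification of the responses with two inactive directions over Kendall's shape space and over Grassmannians (Thms.~\ref{thm:kendall} and~\ref{thm:grassmann}), which produces a family of \textit{Pl\"ucker ridges} with as few as $q^2$ active directions in any ambient dimension;
\item a characterization of functions of the determinant as the only responses on positive-definite matrices with three inactive directions (Thm.~\ref{thm:spd});
\item the positive definiteness of $G_0$ for nonconstant functions of shape on the preshape sphere (Prop.~\ref{prop:sphere}), and a lower bound on trailing eigenvalues that is uniform over bounded classes of responses (Cor.~\ref{cor:floor}).
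\end{itemize}
Table~\ref{tab:ranks} summarizes the consequences for the rank of $G_0$.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\hline
Domain & $n$ & $\rank G_0$ for nonconstant $f$\\
\hline
$\R^n$ or $S^n$ & $n$ & any of $1,\dots,n$\\
preshape sphere $S^{2m+1}$, $f$ a function of shape & $2m+1$ & $n$\\
shape space $\CP^m$, $m\geq2$ & $2m$ & $2,4,\dots,2m-2$, or at least $n-1$\\
$\Gr(q,m+q)$, $m\geq q\geq2$, $m\geq3$ & $mq$ & $qs$ with $q\leq s<m$, or at least $n-1$\\
$\SPD(q)$, $q\geq3$ & $q(q+1)/2$ & $1$, or at least $n-2$\\
\hline
\end{tabular}
\medskip
\caption{Dimensions of exact active subspaces.}\label{tab:ranks}
\end{table}

\subsection{Problem statement}
A single equation $X_vf=0$ has many local solutions, by the flow-box theorem. The question begins with two equations.

\begin{problem}
Given $(\mathcal{M},p_0)$, find every subspace of dimension at least two that equals $\Null(G_0)$ for some response, together with all responses that realize it.
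\end{problem}

\section{Ridge functions over shape manifolds}\label{sec:results}
We write $\pi_{\mathcal{W}}$ for orthogonal projection onto a subspace $\mathcal{W}$. Four domains are considered:
\begin{itemize}
\item the unit sphere $S^n$;
\item $\CP^m=S^{2m+1}/S^1$ with the quotient metric, which is the shape space of $m+2$ planar landmarks \cite{kendall1984}, with $T_{p_0}\CP^m=\mathbb{C}^m$;
\item the Grassmannian $\Gr(q,m+q)$ with its canonical metric \cite{edelman1998}, with $T_{p_0}\Gr=\R^{m\times q}$, always under the assumption $m\geq q\geq2$, $m\geq3$;
\item the positive-definite matrices $\SPD(q)$, $q\geq3$, with the affine-invariant metric, centered at $p_0=I$ after a congruence.
\end{itemize}
The Grassmannians and matrix cones omitted by these conditions are locally products of spaces of constant curvature. For $\mathcal{W}\subseteq\R^m$ we write $\mathcal{W}\otimes\R^q$ for the matrices whose columns lie in $\mathcal{W}$.

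\subsection{Cayley coordinates}
Let $x$ be the normal coordinate of a point of the Grassmannian, with singular value decomposition $x=\sum_i\theta_ie_ic_i^{\top}$. Its \textit{Cayley coordinate} is
\begin{equation}\label{eq:cayley}
u=\sum_{i=1}^q\tan(\theta_i/2)\,e_ic_i^{\top}.
\end{equation}
The graph of $u$ is the geodesic midpoint between the center and the point. On $S^n$ and $\CP^m$ we likewise put $u=\tan(|x|/2)\,x/|x|$. In each case $u$ is an analytic chart on $\mathcal{X}$, and $\langle\cdot,\cdot\rangle$ denotes the real Euclidean inner product in that chart.

\begin{lemma}[Transported fields in Cayley coordinates]\label{lem:cayley}\hfill
\begin{enumerate}
\item[(i)] On $S^n$, $X_v=\frac12(1+|u|^2)\,v$.
\item[(ii)] On $\CP^m$, $X_v=\frac12(1+|u|^2)\Big(v+\dfrac{2\langle v,\ii u\rangle}{1-|u|^2}\,\ii u\Big)$.
\item[(iii)] On $\Gr(q,m+q)$, wherever $u$ has distinct nonzero singular values, $X_v=\frac12v(I+u^{\top}u)+u\Sigma$ for a $q\times q$ matrix $\Sigma=\Sigma(u,v)$ of trace zero.
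\end{enumerate}
\end{lemma}

\subsection{Hyperspheres \& preshapes}
On the sphere the Euclidean picture survives, with $u$ in place of the normal coordinate. A function of planar shape, however, is not an arbitrary function on the preshape sphere $S^{2m+1}\subset\mathbb{C}^{m+1}$. It is unchanged by rotating the landmarks, so it is annihilated by the field $p\mapsto\ii p$.

\begin{proposition}\label{prop:sphere}\hfill
\begin{enumerate}
\item[(i)] On $S^n$, $\Range(G_0)\subseteq\mathcal{W}$ if and only if $f=h(\pi_{\mathcal{W}}u)$ for some function $h$.
\item[(ii)] On $S^{2m+1}$, if $f$ is nonconstant and is annihilated by the field $p\mapsto\ii p$, then $\lambda_n>0$.
\end{enumerate}
\end{proposition}

In particular the rotation direction $\ii p_0$, along which a function of shape is constant, is never inactive.

\subsection{Kendall's shape space}
Passing to the quotient restores some ridge structure, of a restricted kind.

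\begin{theorem}[Ridges over shape space]\label{thm:kendall}
On $\CP^m$, $m\geq2$, we have $\lambda_{n-1}=0$ if and only if
\[
f=h(zz^*),\qquad z=\pi_{\mathcal{W}}u,
\]
for some function $h$ and some complex subspace $\mathcal{W}\subsetneq\mathbb{C}^m$. In that case $\Range(G_0)$ is the smallest such $\mathcal{W}$, and $\nabla f(p_0)=0$. Every proper complex subspace occurs.
\end{theorem}

Two inactive directions thus impose a symmetry that was not assumed: invariance under $u\mapsto e^{\ii t}u$.

\subsection{Brackets of two inactive fields}
For a subspace $S\subseteq T_{p_0}\mathcal{M}$, let $\mathcal{L}_S(p)$ be the span at $p$ of the fields $X_v$, $v\in S$, and all their iterated brackets. Since the fields are analytic, $\mathcal{L}_S$ attains its least codimension $\kappa(S)$ on a dense open set. The next result is the core of the article. Here $\mathfrak{sl}(q)$ denotes the traceless $q\times q$ matrices.

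\begin{theorem}[Bracket closure]\label{thm:brackets}
Let $\dim S=2$.
\begin{enumerate}
\item[(i)] On $\SPD(q)$, suppose $I\notin S$. If every matrix in $S$ is traceless, then $\mathcal{L}_S=\ker d(\det)$ on a dense open set. Otherwise $\kappa(S)=0$.
\item[(ii)] On $\Gr(q,m+q)$, let $\mathcal{C}\subseteq\R^m$ be the sum of the column spaces of the matrices in $S$, and let $s=m-\dim\mathcal{C}$. Then, in Cayley coordinates and on a dense open set,
\[
\mathcal{L}_S(u)=\mathcal{C}\otimes\R^q+u\,\mathfrak{sl}(q).
\]
Its codimension is $\kappa(S)=0$ if $s<q$, and $\kappa(S)=q(s-q)+1$ if $s\geq q$.
\end{enumerate}
\end{theorem}

No genericity is required of $S$. This matters, because an inactive subspace is chosen by the response.

\subsection{Grassmannians}
For $z\in\R^{m\times q}$ let $\wedge^qz$ be the exterior product of its columns, that is, the vector of its $q\times q$ minors.

\begin{theorem}[Pl\"ucker ridges]\label{thm:grassmann}
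On $\Gr(q,m+q)$ we have $\lambda_{n-1}=0$ if and only if
\begin{equation}\label{eq:plucker}
f=h(\wedge^qz),\qquad z=\pi_{\mathcal{W}}u,
\end{equation}
for some function $h$ and some subspace $\mathcal{W}\subsetneq\R^m$. In that case $\Range(G_0)=\mathcal{W}\otimes\R^q$ for the smallest such $\mathcal{W}$, and $\nabla f(p_0)=0$. The subspaces $\mathcal{W}$ that occur for nonconstant $f$ are exactly those with $q\leq\dim\mathcal{W}<m$. In particular, if $m=q$, a response with two inactive directions is constant.
\end{theorem}

\begin{remark}[The foliation is singular]\label{rem:singular}
For a nonconstant Pl\"ucker ridge, $\Null(G_0)=\mathcal{W}^{\perp}\otimes\R^q$. By \eqref{eq:jacobi} and \eqref{eq:J} below, the inactive fields are tangent to the submanifold $\{z=0\}$, so their brackets add nothing at $p_0$. At a generic point the brackets add $q^2-1$ dimensions. The constant-rank assumption in the dichotomy of \cite{grey2026} therefore fails for \textit{every} nonconstant response on these Grassmannians that has two inactive directions. For the same reason $\rank G_0$ exceeds the number of reduced variables in \eqref{eq:plucker} by $q^2-1$.
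\end{remark}

\subsection{Positive-definite matrices}
Here the transported fields are $X_v(P)=P^{1/2}vP^{1/2}$, and the flat direction $v=I$ plays a separate role.

\begin{theorem}[Only the determinant]\label{thm:spd}
On $\SPD(q)$ the following are equivalent:
\begin{enumerate}
\item[(i)] $\lambda_{n-2}=0$;
\item[(ii)] there are inactive directions $v,w$ with $I,v,w$ linearly independent;
\item[(iii)] $f(P)=h(\det P)$ for some function $h$.
\end{enumerate}
In that case $\Range(G_0)\subseteq\spn\{I\}$.
\end{theorem}

The only inactive planes not covered by (ii) are those containing $I$. They belong to scale-invariant responses that satisfy one further equation $X_vf=0$.

\subsection{A floor under the trailing eigenvalues}
The obstruction persists for responses that are only approximately ridge functions.

\begin{corollary}\label{cor:floor}
Let $\mathcal{M}$ be $\CP^m$, $m\geq2$, or $\Gr(q,m+q)$. For every $B>0$ there is a constant $c=c(\mathcal{M},\mu,B)>0$ such that
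\[
\|f\|_{C^2(\mathcal{X})}\leq B\quad\text{and}\quad|\nabla f(p_0)|\geq1\qquad\Longrightarrow\qquad\lambda_{n-1}\geq c.
\]
On $\SPD(q)$ the same holds with $\lambda_{n-2}$ in place of $\lambda_{n-1}$ and the traceless part of $\nabla f(p_0)$ in place of $\nabla f(p_0)$.
\end{corollary}

\begin{remark}[The thresholds are sharp]
Let $R$ be small and $v\neq0$. A flow-box coordinate for $X_v$ is a response with $X_vf=0$ and $\nabla f(p_0)\neq0$. By Theorems~\ref{thm:kendall} and~\ref{thm:grassmann} it has rank exactly $n-1$. On $\SPD(q)$, take $v$ traceless, make the same construction on $\{\det P=1\}$, and extend it by scale invariance. By Thm.~\ref{thm:spd} the rank is exactly $n-2$.
\end{remark}

\section{Examples over the Grassmannian of $2$-planes}\label{sec:examples}
The manifold $\Gr(2,m+2)$, of dimension $n=2m$, represents planar landmark configurations modulo affine maps. It is the large factor of the separable shape tensors $\Gr(2,m+2)\times\SPD(2)$ of \cite{grey2023}.

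\subsection{An ambient linear function}
Embed the Grassmannian by orthogonal projectors $Q$ and let $f=\tr(AQ)$ with $A$ symmetric. This is a ridge function of one ambient variable. Its critical points are the $A$-invariant planes. If $p_0$ is not one of them, Thm.~\ref{thm:grassmann} gives $\rank G_0\geq2m-1$, however small the ball.

\subsection{A minor in two charts}
The response $f=u_{11}u_{22}-u_{12}u_{21}$ has $\rank G_0=4$ for every $m\geq3$ and every $R<\pi/2$. Now take the same minor in normal coordinates, $\tilde f=x_{11}x_{22}-x_{12}x_{21}$, which agrees with $4f$ to leading order at the center. On diagonal matrices it equals $\theta_1\theta_2$, and this is not a function of $\tan(\theta_1/2)\tan(\theta_2/2)$. Hence $\tilde f$ is not of the form \eqref{eq:plucker}, and its rank is at least $2m-1$.

\subsection{Separable shape tensors}
On a product, transport acts factor by factor. Suppose a response on $\Gr(2,m+2)\times\SPD(2)$ has five independent inactive directions. Since $\dim\SPD(2)=3$, two independent inactive directions are tangent to the Grassmannian, and Thm.~\ref{thm:grassmann} applies to the Grassmannian slice through the center. So if the gradient at the center has a nonzero Grassmannian component, there are at most four inactive directions, whatever the number of landmarks.

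\section{Conclusions}
Over the sphere, transported gradients detect ridge functions of the stereographic coordinate, and every active subspace is available. Over shape space and Grassmannians, removing even two dimensions exactly requires the center to be a critical point and the response to be a function of Hermitian squares or of minors. Over positive-definite matrices, removing three leaves only the determinant. On these domains positive trailing eigenvalues are therefore forced by the geometry for large classes of responses. This does not rule out approximate reduction, since the eigenvalues in question may be small on a small ball.

\textit{Outlook.} The constant in Cor.~\ref{cor:floor} comes from compactness, and we have not determined how it depends on $R$ or on the dimension. We have also not classified ridges over the remaining symmetric spaces. Our argument uses that the roots $\theta_j-\theta_i$ have multiplicity one, which fails for complex Grassmannians and compact Lie groups.

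\appendix
\section{The transported frame}\label{app:frame}

\subsection{Brackets and $C^1$ responses}
If $Y,Z$ are smooth fields and $Yf=Zf=0$, then $[Y,Z]f=0$ in the sense of distributions. Since $[Y,Z]f$ is continuous, it vanishes on $\mathcal{X}$. By \eqref{eq:null}, $df$ therefore annihilates $\mathcal{L}_S$ whenever $S\subseteq\Null(G_0)$. Also, a continuous field that annihilates $f$ on a dense set does so everywhere. We use both facts without comment.

\subsection{Normal coordinates}
Let $J_xv=\mathrm{Riem}(v,x)x$ be the Jacobi operator at $p_0$. On a symmetric space $d(\exp_{p_0})_x$ is $\sin\sqrt{J_x}/\sqrt{J_x}$ followed by radial transport \cite[Ch.~IV, Thm.~4.1]{helgason1978}. Thus, in normal coordinates,
\begin{equation}\label{eq:jacobi}
X_v(x)=\frac{\sqrt{J_x}}{\sin\sqrt{J_x}}\,v .
\end{equation}
We use the standard curvature formulas. On $S^n$, $J_x$ has eigenvalue $0$ on $x$ and $|x|^2$ on $x^{\perp}$. On $\CP^m$ it has eigenvalue $0$ on $x$, $4|x|^2$ on $\ii x$, and $|x|^2$ on the orthogonal complement of both. On the Grassmannian and on $\SPD(q)$, respectively,
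\begin{equation}\label{eq:J}
J_xv=xx^{\top}v+vx^{\top}x-2xv^{\top}x,\qquad J_xv=-\tfrac14[x,[x,v]].
\end{equation}

\subsection{Polar coordinates}
On the Grassmannian write $x=\sum\theta_ie_ic_i^{\top}$ with $0<\theta_1<\dots<\theta_q$, and use $(e,c,\theta)$ as local coordinates. Put $\partial_i=\partial/\partial\theta_i$ and
\[
v_{ij}=e_i^{\top}vc_j,\qquad v^{\pm}_{ij}=\tfrac12(v_{ij}\pm v_{ji}),\qquad\Pi=I-\sum_ie_ie_i^{\top},\qquad D_v=\sum_iv_{ii}\partial_i .
\]
For $i<j$ define vector fields on the space of frames by
\begin{align*}
L_{ij}&:\quad\dot e_j=e_i,\quad\dot e_i=-e_j,\quad\dot c_j=c_i,\quad\dot c_i=-c_j,\\
M_{ij}&:\quad\dot e_j=e_i,\quad\dot e_i=-e_j,\quad\dot c_j=-c_i,\quad\dot c_i=c_j,\\
N^v_i&:\quad\dot e_i=\Pi vc_i,
\end{align*}
with all other frame vectors fixed. These fields move $x$ with velocities
\[
(\theta_j-\theta_i)(e_ic_j^{\top}+e_jc_i^{\top}),\qquad(\theta_j+\theta_i)(e_ic_j^{\top}-e_jc_i^{\top}),\qquad\theta_i\Pi vc_ic_i^{\top}.
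\]
By \eqref{eq:J}, $J_x$ multiplies these velocities by $(\theta_j-\theta_i)^2$, $(\theta_j+\theta_i)^2$ and $\theta_i^2$, and annihilates each $e_ic_i^{\top}$. Hence
\begin{equation}\label{eq:polar}
X_v=D_v+\sum_{i<j}\frac{v^+_{ij}L_{ij}}{\mathsf{s}(\theta_j-\theta_i)}+\sum_{i<j}\frac{v^-_{ij}M_{ij}}{\mathsf{s}(\theta_j+\theta_i)}+\sum_i\frac{N_i^v}{\mathsf{s}(\theta_i)},
\end{equation}
with $\mathsf{s}=\sin$. On $\SPD(q)$ take $c_i=e_i$ and $x=2\sum\theta_ie_ie_i^{\top}$ with $\theta_1<\dots<\theta_q$. The same computation shows that $2X_v$ is given by the first two terms of \eqref{eq:polar} with $\mathsf{s}=\sinh$. We drop the factor $2$.

\subsection{Passing to the noncompact dual}\label{app:dual}
To compute $\kappa(S)$ on the Grassmannian we may replace $\sin$ by $\sinh$. Indeed, $J_x$ is quadratic in $x$, so this replaces the power series $X_v(x)$ of \eqref{eq:jacobi} by $X_v(\ii x)$. Each iterated bracket is changed by the same substitution and by a power of $\ii$. A minor formed from iterated brackets thus vanishes identically for one family exactly when it does for the other. The new fields are analytic on all of $\R^{m\times q}$, so their generic rank may be computed on any open set. In Appendix~\ref{app:infinity}, and in Steps 1--4 of the proof of Thm.~\ref{thm:brackets}, $X_v$ denotes \eqref{eq:polar} with $\mathsf{s}=\sinh$.

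\section{A normal form at infinity}\label{app:infinity}
Fix a plane $S=\spn\{v,w\}$, with $I\notin S$ in the case of $\SPD(q)$. Let $\mathcal{K}$ be the following connected manifold of frames. For $\SPD(q)$ it is $SO(q)$. For the Grassmannian it consists of the pairs $(e,c)$ in which $e$ is formed by the first $q$ columns of a matrix in $SO(m)$ and $c\in SO(q)$. In both cases $\dim\mathcal{K}=n-q$. Let $\mathbb{K}$ be the field of \textit{meromorphic} functions on $\mathcal{K}$, meaning quotients of real-analytic functions.

The \textit{simple weights} are the linear forms $\theta_{i+1}-\theta_i$ for $1\leq i<q$, together with $\theta_1$ in the Grassmannian case. Let $\Lambda$ be the set of their nonnegative integer combinations, with degree given by the sum of the coefficients. For $\nu=\sum\nu_i\theta_i$ put $\nu(v)=\sum\nu_iv_{ii}\in\mathbb{K}$.

\subsection{Non-degeneracy}

\begin{lemma}\label{lem:nondeg}
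If $\nu$ is a nonzero real combination of simple weights, then $\nu(v)\not\equiv0$. Moreover, for all $i<j$,
\[
\Delta_{ij}=(v_{ii}-v_{jj})w^+_{ij}-(w_{ii}-w_{jj})v^+_{ij}\not\equiv0 .
\]
In the Grassmannian case we also have
\[
\Delta'=v_{22}w^+_{12}-w_{22}v^+_{12}\not\equiv0,\qquad\Delta''=(v_{11}+v_{22})w^-_{12}-(w_{11}+w_{22})v^-_{12}\not\equiv0 .
\]
\end{lemma}

\begin{proof}
We have $\nu(v)=\langle v,\sum\nu_ie_ic_i^{\top}\rangle$. As the frame varies, the second argument sweeps out a nonzero orbit in an irreducible representation: $\R^{m\times q}$ under $SO(m)\times SO(q)$, or the traceless symmetric matrices under $SO(q)$. The orbit spans that representation and $v$ is not orthogonal to it. This proves the first claim.

By symmetry it remains to treat $\Delta=\Delta_{12}$, $\Delta'$ and $\Delta''$. A change of basis of $S$ multiplies them by a nonzero constant. Suppose $\Delta\equiv0$ on $\mathcal{K}$. It depends only on $(e_1,e_2,c_1,c_2)$, and it changes sign when $e_2$ and $c_2$ are both negated. So it vanishes for all orthonormal pairs $(e_1,e_2)$ and $(c_1,c_2)$, where $c=e$ for $\SPD(q)$.

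\textit{Step 1 (positive-definite matrices).} Here $\Delta=0$ says that the compressions of $v$ and $w$ to $\spn\{e_1,e_2\}$ commute. Taking $e_1,e_2$ among the eigenvectors of $v$ shows that $[v,w]=0$. Diagonalize both matrices. Since $I,v,w$ are independent, three of the joint eigenvalues are not collinear in $\R^2$. Let $a_1,a_2,a_3$ be the corresponding orthonormal eigenvectors. On their span, $a_1a_1^{\top}$ and $a_2a_2^{\top}$ are combinations of $I,v,w$. Their compressions to the plane orthogonal to $a_1+a_2+a_3$ are nonzero multiples of projections onto lines at angle $\pi/3$. These do not commute, a contradiction.

\textit{Step 2 (Grassmannians).} Let $(e_1,c_1)$ be a singular pair of $v$ for its largest singular value $\sigma>0$. Subtract a multiple of $v$ from $w$ so that $w_{11}=0$. Then $\Delta=(\sigma-v_{22})w^+_{12}$ for all unit $e_2\perp e_1$ and $c_2\perp c_1$. For fixed $c_2$, the equality $v_{22}=\sigma$ holds for at most one $e_2$ in a sphere of dimension $m-2\geq1$. By continuity $w^+_{12}=0$ always. Replacing $e_2$ by $-e_2$ gives $w_{12}=w_{21}=0$. Hence $wc_1=0$ and $w^{\top}e_1=0$.

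A leading singular pair $(e_2,c_2)$ of $w$ therefore has $e_2\perp e_1$ and $c_2\perp c_1$. Exchanging the roles of $v$ and $w$, we may subtract a multiple of $w$ from $v$ so that $vc_2=0$. After scaling,
\[
vc_1=e_1,\qquad vc_2=0,\qquad wc_1=0,\qquad wc_2=e_2 .
\]
Keep $(c_1,c_2)$ and evaluate $\Delta$ at another orthonormal pair, spanning a plane $\mathcal{U}\subset\R^m$. The result is $2\Delta=\langle\pi_{\mathcal{U}}e_1,e_2\rangle$. Choose a unit vector $e_3\perp e_1,e_2$ and let $\mathcal{U}\subset\spn\{e_1,e_2,e_3\}$ be orthogonal to $e_1+e_2+e_3$. Then $2\Delta=-1/3$, a contradiction.

\textit{Step 3 (the other determinants).} Negating $e_2$ turns $\Delta$ into $\Delta''$, and the new pair $(e_1,-e_2)$ still occurs in $\mathcal{K}$ because $m\geq3$. If $\Delta'\equiv0$, then a quarter turn along $L_{12}$ gives $v_{11}w^+_{12}-w_{11}v^+_{12}\equiv0$, and subtracting gives $\Delta\equiv0$.
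\end{proof}

\subsection{Straightening one field}
Let $\mathbb{A}$ be the ring of formal series $\sum_{\nu\in\Lambda}e^{-\nu}a_\nu$ with $a_\nu\in\mathbb{K}$. It is a power series ring over $\mathbb{K}$ in finitely many variables, with maximal ideal $\mathfrak{m}$. Let $\mathcal{V}$ be the $n$-dimensional $\mathbb{K}$-space of meromorphic vector fields on $\mathcal{K}\times\R^q$ whose coefficients do not depend on $\theta$. Every argument of $\sinh$ in \eqref{eq:polar} lies in $\Lambda\setminus\{0\}$, and
\begin{equation}\label{eq:csch}
1/\sinh\alpha=2(e^{-\alpha}+e^{-3\alpha}+\cdots).
\end{equation}
So $X_v$ belongs to the Lie algebra $\mathbb{A}\otimes_{\mathbb{K}}\mathcal{V}$, and its term of degree zero is $D_v$.

By a \textit{formal change of coordinates} we mean a product $\Phi=e^{Z_1}e^{Z_2}\cdots$ with $Z_d\in\mathbb{A}\otimes\mathcal{V}$ homogeneous of degree $d$. It acts on formal series whose coefficients are meromorphic on any connected open subset of $\mathcal{K}$, and it fixes their terms of degree zero. It acts on fields by $Y\mapsto\Phi^{-1}Y\Phi$, the composite of the maps $\exp(-\operatorname{ad}Z_d)$. This action preserves brackets and lowest-degree terms. It is semilinear over $\mathbb{A}$, so it also preserves ranks of submodules.

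\begin{lemma}\label{lem:normal}
There are a formal change of coordinates $\Phi$ and a $\mathbb{K}$-subspace $\mathcal{L}_0\subseteq\mathcal{V}$ of codimension $\kappa(S)$, closed under brackets, such that $\Phi^{-1}X_v\Phi$ and $\Phi^{-1}X_w\Phi$ lie in $\mathbb{A}\otimes\mathcal{L}_0$. The space $\mathcal{L}_0$ contains $D_v$, $D_w$, every $L_{ij}$, and every $\partial_j-\partial_i$.
\end{lemma}

\begin{proof}
\textit{Step 1 (remove the non-resonant terms).} For $Y\in\mathcal{V}$,
\[
[D_v,e^{-\nu}Y]=e^{-\nu}\Big(-\nu(v)\,Y-\sum_iY(v_{ii})\,\partial_i\Big).
\]
The map $Y\mapsto\sum Y(v_{ii})\partial_i$ is $\mathbb{K}$-linear and has square zero. Thus $\operatorname{ad}D_v$ is $\mathbb{K}$-linear and has the single eigenvalue $-\nu(v)$ on $e^{-\nu}\mathcal{V}$. By Lemma~\ref{lem:nondeg} these eigenvalues are distinct for distinct $\nu$, and nonzero for $\nu\neq0$.

Suppose a field equals $D_v+Y_d$ up to terms of degree greater than $d$, where $Y_d$ has degree $d\geq1$. Solve $[D_v,Z_d]=-Y_d$. Conjugation by $e^{Z_d}$ then removes $Y_d$. Induction on $d$ gives $\Phi$ with $\Phi^{-1}X_v\Phi=D_v$.

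\textit{Step 2 (the bracket module is graded).} Let $\mathcal{N}$ be the $\mathbb{A}$-span of $D_v$, $\Phi^{-1}X_w\Phi$ and their iterated brackets. It is closed under brackets. Its rank is $n-\kappa(S)$: before conjugation all the series converge, so a minor vanishes as a function exactly when it vanishes as a series.

The module $\mathcal{N}$ is invariant under $\operatorname{ad}D_v$. Modulo $\mathfrak{m}^d\otimes\mathcal{V}$, the projection onto $e^{-\nu}\mathcal{V}$ is a polynomial in $\operatorname{ad}D_v$ over $\mathbb{K}$, by Step 1. So every term $e^{-\nu}Y$ of an element of $\mathcal{N}$ lies in $\mathcal{N}+\mathfrak{m}^d\otimes\mathcal{V}$ for all $d$. Krull's intersection theorem states that $\bigcap_d\mathfrak{m}^dQ=0$ for a finitely generated module $Q$ over a Noetherian local ring \cite[Cor.~10.19]{atiyah1969}. Applied to $Q=(\mathbb{A}\otimes\mathcal{V})/\mathcal{N}$, it gives $e^{-\nu}Y\in\mathcal{N}$.

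Define
\[
\mathcal{L}_0=\{Y\in\mathcal{V}\,:\,e^{-\nu}Y\in\mathcal{N}\text{ for some }\nu\in\Lambda\}.
\]
This is a $\mathbb{K}$-subspace, and $e^{-\nu}\mathbb{A}\otimes\mathcal{L}_0\subseteq\mathcal{N}\subseteq\mathbb{A}\otimes\mathcal{L}_0$ for a suitable $\nu$. Hence $\dim\mathcal{L}_0=n-\kappa(S)$. It is closed under brackets, because $[e^{-\nu}Y,e^{-\nu'}Y']$ lies in $e^{-\nu-\nu'}([Y,Y']+\mathbb{K}Y+\mathbb{K}Y')$.

\textit{Step 3 (the first bracket).} Terms of degree zero give $D_v,D_w\in\mathcal{L}_0$. Directly from the definitions,
\begin{equation}\label{eq:LD}
[D_v,D_w]=0,\qquad[L_{ij},D_v]=2v^+_{ij}(\partial_j-\partial_i),\qquad L_{ij}v^+_{ij}=v_{ii}-v_{jj}.
\end{equation}
So $[X_v,X_w]$ has no term of degree zero, and conjugation does not change its terms of degree one. For $j=i+1$, its coefficient of $e^{-(\theta_j-\theta_i)}$ is
\[
2\Delta_{ij}L_{ij}+2v^+_{ij}[L_{ij},D_w]-2w^+_{ij}[L_{ij},D_v]=2\Delta_{ij}L_{ij}.
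\]
By Lemma~\ref{lem:nondeg}, $L_{i,i+1}\in\mathcal{L}_0$. These fields generate the copy of $\mathfrak{so}(q)$ spanned by all the $L_{ij}$. Finally, the third identity in \eqref{eq:LD} shows that $v^+_{ij}\not\equiv0$, and the second then gives $\partial_j-\partial_i\in\mathcal{L}_0$.
\end{proof}

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:cayley}]
For $\sigma=\tan(\theta/2)$ we have
\[
\frac{d\sigma}{d\theta}=\frac{\sigma}{\sin\theta}=\frac{1+\sigma^2}{2},\qquad\frac{2\sigma}{\sin2\theta}=\frac{1+\sigma^2}{2}\Big(1+\frac{2\sigma^2}{1-\sigma^2}\Big).
\]
On $S^n$ and $\CP^m$, with $\theta=|x|$, the differential of $x\mapsto u$ scales the radial direction by $d\sigma/d\theta$ and the orthogonal directions by $\sigma/\theta$. Together with \eqref{eq:jacobi} this gives (i) and (ii).

For (iii), apply \eqref{eq:polar} to $u=\sum\sigma_ie_ic_i^{\top}$. The first and last terms contribute
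\[
\sum_i\tfrac12(1+\sigma_i^2)(v_{ii}e_i+\Pi vc_i)c_i^{\top}.
\]
This differs from $\frac12v(I+u^{\top}u)$ by a combination of the matrices $e_ic_j^{\top}$ with $i\neq j$. The two middle terms contribute combinations of the same matrices. Each of them equals $u\,(c_ic_j^{\top}/\sigma_i)$, and $c_ic_j^{\top}$ is traceless.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:sphere}]
By Lemma~\ref{lem:cayley}(i), $v$ is inactive exactly when $\partial_vf=0$ in the coordinate $u$. The domain is a Euclidean ball in this coordinate, so (i) follows.

For (ii), write $p=tp_0+y$ with $y\perp p_0$, so that $u=y/(1+t)$. Let $e=\ii p_0$, and let $Ay$ be the component of $\ii y$ orthogonal to $p_0$, so that $Ae=0$. The field $p\mapsto\ii p$ is $\dot t=-\langle e,y\rangle$, $\dot y=te+Ay$. In the coordinate $u$ it becomes
\[
H(u)=\tfrac12(1-|u|^2)e+\langle u,e\rangle u+Au .
\]
Suppose a unit vector $v$ is inactive. Then $f$ is annihilated by the constant field $[\partial_v,[\partial_v,H]]=-e+2\langle v,e\rangle v$, and hence by $\partial_e$. It is therefore annihilated by $[\partial_e,H]=u$, the Euler field. So $f$ is constant on rays from the origin, and is constant.
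\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:kendall}]
Identify vectors with constant fields. Let $T$ be the field $u\mapsto\ii u$, so that $[v,T]=\ii v$. Put $\rho=1-|u|^2$, $a_v=2\langle v,\ii u\rangle/\rho$ and $Y_v=v+a_vT$. By Lemma~\ref{lem:cayley}(ii), $v$ is inactive exactly when $Y_vf=0$. Suppose $v,w$ are orthonormal and inactive.

\textit{Step 1 (three brackets).} Differentiation gives
\[
\gamma:=Y_va_w=\frac{2\langle w,\ii v\rangle}{\rho}+\frac{4\big(\langle v,u\rangle\langle w,\ii u\rangle-\langle w,u\rangle\langle v,\ii u\rangle\big)}{\rho^2}.
\]
This expression is antisymmetric in $(v,w)$, so $Y_wa_v=-\gamma$ and $Y_va_v=Y_wa_w=0$. Hence
\[
Z:=[Y_v,Y_w]=2\gamma T+a_w\,\ii v-a_v\,\ii w,\qquad Za_v=-Y_v\gamma .
\]
Using $a_wv-a_vw=a_wY_v-a_vY_w$, one more bracket gives
\[
[Y_v,Z]=3\big(\gamma\,\ii v+(Y_v\gamma)T\big)+a_v(a_wY_v-a_vY_w).
\]
So $C_v=\gamma\,\ii v+(Y_v\gamma)T$ annihilates $f$. By symmetry so does $C_w=\gamma\,\ii w+(Y_w\gamma)T$.

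\textit{Step 2 (isolate $T$).} We have
\[
a_wC_v-a_vC_w-\gamma Z=\tau T,\qquad\tau=a_w\partial_v\gamma-a_v\partial_w\gamma-2\gamma^2 .
\]
The rational function $\tau$ is not identically zero. Indeed $\tau(0)=-8\langle w,\ii v\rangle^2$. If $\langle w,\ii v\rangle=0$, then at $u=t\,\ii v$ we have $\gamma=a_w=0$, $a_v=-2t/\rho$ and $\partial_w\gamma=4t/\rho^2$, so $\tau=8t^2/\rho^3$. Therefore $Tf=0$.

\textit{Step 3 (conclude).} Since $Tf=0$, we have $\Null(G_0)=\{v:\partial_vf=0\}$. This is a complex subspace, because $[v,T]=\ii v$. Let $\mathcal{W}=\Range(G_0)$ be its orthogonal complement. On the Euclidean ball, $f$ depends only on $z=\pi_{\mathcal{W}}u$ and is invariant under $z\mapsto e^{\ii t}z$. So it is a function of $zz^*$. It is even, and hence $\nabla f(p_0)=0$.

Conversely, if $f=h(zz^*)$ for a proper complex subspace $\mathcal{W}$, then $f$ is annihilated by $T$ and by $\mathcal{W}^{\perp}$. Thus $\Range(G_0)\subseteq\mathcal{W}$ and $\lambda_{n-1}=0$. For $f=|z|^2$ the range is $\mathcal{W}$ itself.
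\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:brackets}]
(i) The fields $L_{ij}$ and $\partial_j-\partial_i$ span a hyperplane of $\mathcal{V}$, and $D_v$ lies outside it when $\tr v\neq0$. By Lemma~\ref{lem:normal}, $\kappa(S)\leq1$, and $\kappa(S)=0$ unless $S$ is traceless. In the traceless case $X_v\log\det=\tr v=0$ for $v\in S$. So $\mathcal{L}_S\subseteq\ker d(\det)$, with equality on a dense open set.

(ii) We bound $\kappa=\kappa(S)$ from above by examining the first terms of a formal first integral.

\textit{Step 1 (formal first integrals).} By Lemma~\ref{lem:nondeg}, $\sum v_{ii}\not\equiv0$, so $\mathcal{L}_0$ contains every $\partial_i$. Thus $\mathcal{L}_0=\spn\{\partial_i\}\oplus\mathcal{F}$, where $\mathcal{F}$ is a space of meromorphic fields on $\mathcal{K}$ that has codimension $\kappa$, is closed under brackets, and contains every $L_{ij}$.

Use coordinates $(E,c)$ on $\mathcal{K}$, where $E=\sum e_ic_i^{\top}$ lies in the Stiefel manifold $\{E^{\top}E=I\}$ and $c\in SO(q)$. Then $e_i=Ec_i$ and $\Pi=I-EE^{\top}$. The fields $L_{ij}$ fix $E$ and span the $SO(q)$ directions. Writing $L=L_{12}$, $M=M_{12}$ and $\Omega=c_1c_2^{\top}-c_2c_1^{\top}$, we also have
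\[
ME=2E\Omega,\qquad N^v_iE=\Pi vc_ic_i^{\top}.
\]
Apply the Frobenius theorem at a generic point. It gives $\kappa$ analytic functions of $E$ alone, with independent differentials on a connected open set $\mathcal{O}$, that are annihilated by $\mathcal{F}$ near that point. By analytic continuation they are annihilated by $\mathcal{F}$ on all of $\mathcal{O}\times SO(q)$.

Let $\phi$ be one of them. By Lemma~\ref{lem:normal}, the series $F=\Phi\phi=\phi+\sum_{\nu\neq0}e^{-\nu}F_\nu$ satisfies $X_vF=0$ for every $v\in S$. Its coefficients are meromorphic on $\mathcal{O}\times SO(q)$. From now on $v$ ranges over $S$.

Expand $X_vF=0$ by \eqref{eq:polar} and \eqref{eq:csch}. The weight $\theta_2-\theta_1$ gives $F_{\theta_2-\theta_1}=0$, because $L\phi=0$. The weights $\theta_1$, $\theta_2$, $2\theta_1$ and $\theta_1+\theta_2$ then give
\begin{align}
v_{11}F_{\theta_1}&=2N_1^v\phi,\label{eq:w1}\\
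v_{22}F_{\theta_2}&=2N_2^v\phi+2v^+_{12}LF_{\theta_1},\label{eq:w2}\\
v_{11}F_{2\theta_1}&=N_1^vF_{\theta_1},\label{eq:w3}\\
(v_{11}+v_{22})F_{\theta_1+\theta_2}&=2N_1^vF_{\theta_2}+2N_2^vF_{\theta_1}+2v^+_{12}LF_{2\theta_1}+2v^-_{12}M\phi.\label{eq:w4}
\end{align}

\textit{Step 2 (first order).} By \eqref{eq:w1}, $F_{\theta_1}=a(E,c_1)$ for a function $a$ that satisfies
\[
\langle Ey,vy\rangle\,a(E,y)=2\,d\phi[\Pi vyy^{\top}]\qquad\text{for unit }y\in\R^q\text{ and }v\in S .
\]
Taking $y=c_2$ turns \eqref{eq:w2} into
\[
v_{22}\big(F_{\theta_2}-a(E,c_2)\big)=2v^+_{12}LF_{\theta_1}\qquad(v\in S).
\]
Since $\Delta'\not\equiv0$, both $LF_{\theta_1}$ and $F_{\theta_2}-a(E,c_2)$ vanish. Now $LF_{\theta_1}$ is the derivative of $a(E,\cdot)$ at $c_1$ in the direction $-c_2$, and these directions span the tangent space of the sphere. Hence $F_{\theta_1}=F_{\theta_2}=a(E)$.

\textit{Step 3 (second order).} By \eqref{eq:w3}, $F_{2\theta_1}=b(E,c_1)$ for a function $b$ that satisfies $\langle Ey,vy\rangle\,b(E,y)=da[\Pi vyy^{\top}]$. Consider a generic orbit of $L$, which is a circle with angle $t$. The quantities
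\[
v_{11}+v_{22},\qquad v^-_{12},\qquad M\phi=2\,d\phi[E\Omega],\qquad N_1^va+N_2^va=da[\Pi v(c_1c_1^{\top}+c_2c_2^{\top})]
\]
are constant along it. Choose a nonzero $v\in S$ with $v_{11}+v_{22}=0$ on this orbit. Then \eqref{eq:w4} says that $v^+_{12}\,db/dt$ is constant.

The vector $(v_{11}-v_{22},\,2v^+_{12})$ rotates with angular speed $2$ along the orbit, and it is nonzero because $\Delta_{12}\neq0$ there. So $v^+_{12}$ is a nonzero multiple of $\sin(2t-t_0)$. The derivative of a meromorphic function of $t$ has no simple pole. The constant is therefore zero, and $Lb=0$.

As in Step 2 it follows that $b=b(E)$, so $N_i^va=v_{ii}b$. Equation \eqref{eq:w4} becomes
\[
(v_{11}+v_{22})(F_{\theta_1+\theta_2}-2b)=2v^-_{12}M\phi\qquad(v\in S).
\]
Since $\Delta''\not\equiv0$, we obtain $M\phi=0$. The matrices $\Omega$ span $\mathfrak{so}(q)$, so $\phi$ is locally invariant under $E\mapsto EO$ for $O\in SO(q)$.

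\textit{Step 4 (count the gradients).} Let $\xi\in\R^{m\times q}$ be the gradient of $\phi$ on the Stiefel manifold, for the metric induced by the Frobenius inner product. The matrix $E^{\top}\xi$ is skew, and by Step 3 it is orthogonal to all skew matrices. So $E^{\top}\xi=0$. Put $Y=2\xi-aE$. Equation \eqref{eq:w1} says that $A=Y^{\top}v$ is skew for each $v\in S$.

Differentiate along the curve $Ee^{t\Omega}$. By invariance $\dot\xi=\xi\Omega$, so $\dot A=-\Omega A-\dot a\,E^{\top}v$. This matrix is also skew. Its quadratic form vanishes at $c_1$ and at $c_2$, which gives
\[
-c_2^{\top}Ac_1=\dot a\,v_{11}=\dot a\,v_{22}.
\]
For $v\neq0$ we have $v_{11}-v_{22}\not\equiv0$. Hence $\dot a=0$, and then $A=0$. With $\mathcal{W}=\mathcal{C}^{\perp}$ we have shown that
\begin{equation}\label{eq:Y}
Y\in\mathcal{W}\otimes\R^q,\qquad E^{\top}Y\in\R I,\qquad2\xi=\Pi Y .
\end{equation}

For generic $E$ the matrix $\pi_{\mathcal{W}}E$ has rank $\min(s,q)$. If $s<q$, the map $Y\mapsto E^{\top}Y$ is injective on $\mathcal{W}\otimes\R^q$ and its values are singular matrices, so \eqref{eq:Y} forces $Y=0$. If $s\geq q$, the map is onto $\R^{q\times q}$, so the first two conditions in \eqref{eq:Y} define a space of dimension $sq-q^2+1$. The $\kappa$ gradients $\xi$ are independent. Therefore $\kappa=0$ if $s<q$, and $\kappa\leq q(s-q)+1$ if $s\geq q$.

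\textit{Step 5 (the reverse inequality).} Return to the compact Grassmannian, which has the same $\kappa$ by Appendix~\ref{app:dual}. The spaces $\mathcal{D}(u)=\mathcal{C}\otimes\R^q+u\,\mathfrak{sl}(q)$ are the values of a Lie algebra of affine vector fields, so $\mathcal{D}$ is involutive where its rank is maximal. By Lemma~\ref{lem:cayley}(iii) it contains $X_v$ for $v\in S$ on a dense open set. Hence $\mathcal{L}_S\subseteq\mathcal{D}$ on a dense open set. If $s<q$, both are generically the whole space by Step 4. If $s\geq q$, then $\mathcal{D}(u)$ has codimension $sq-(q^2-1)$ wherever $\pi_{\mathcal{W}}u$ has rank $q$, and Step 4 again forces equality.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:grassmann}]
Suppose $\dim\Null(G_0)\geq2$. Let $\mathcal{C}$ be the sum of the column spaces of all inactive directions, and let $\mathcal{W}=\mathcal{C}^{\perp}$.

\textit{Step 1 (the active subspace).} Apply Thm.~\ref{thm:brackets}(ii) to each plane in $\Null(G_0)$. It shows that $f$ is annihilated by the constant fields in $\mathcal{C}\otimes\R^q$ and by the linear fields $u\mapsto u\Sigma$ with $\Sigma\in\mathfrak{sl}(q)$. By Lemma~\ref{lem:cayley}(iii), every element of $\mathcal{C}\otimes\R^q$ is then inactive. The reverse inclusion holds by the definition of $\mathcal{C}$. So $\Range(G_0)=\mathcal{W}\otimes\R^q$.

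\textit{Step 2 (integrate inside the ball).} In Cayley coordinates
\[
\mathcal{X}=\Big\{u\,:\,\sum_i\big(2\arctan\sigma_i(u)\big)^2\leq R^2\Big\},
\]
where the $\sigma_i(u)$ are the singular values. They are less than $1$ because $R<\pi/2$. Shrinking $\pi_{\mathcal{C}}u$ to zero decreases $u^{\top}u$ and so stays in $\mathcal{X}$. Hence $f(u)=f(z)$ with $z=\pi_{\mathcal{W}}u$.

Suppose first that $\wedge^qz=0$, and choose a unit vector $y$ with $zy=0$. Then $z=z(I-q\,yy^{\top})\in z\,\mathfrak{sl}(q)$. The same holds for each multiple of $z$, so $f$ is constant on the segment from $z$ to $0$.

Otherwise write $z=Ee^{B}$ with $E^{\top}E=I$ and $B$ symmetric and negative definite, and put $\beta=\tr(B)/q$. The function $\psi(r)=(2\arctan e^r)^2$ is convex for $r<0$, since $\psi'=2\theta\sin\theta$ with $\theta=2\arctan e^r\in(0,\pi/2)$. By Jensen's inequality the path $z\,e^{t(\beta I-B)}$, $0\leq t\leq1$, stays in $\mathcal{X}$. Its generator is traceless, so $f(z)=f(e^{\beta}E)$. This value is unchanged under $E\mapsto EO$ for $O\in SO(q)$. Finally $\wedge^qz=e^{q\beta}\wedge^qE$ determines $\beta$, and determines $E$ up to $SO(q)$. This proves \eqref{eq:plucker}.

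Since $q\geq2$, we have $f(u)=f(0)$ whenever $u$ has rank one. Rank-one matrices span $\R^{m\times q}$, so $\nabla f(p_0)=0$.

\textit{Step 3 (converse and realization).} A $C^1$ response of the form \eqref{eq:plucker} is annihilated by $\mathcal{W}^{\perp}\otimes\R^q$ and by $u\,\mathfrak{sl}(q)$. By Lemma~\ref{lem:cayley}(iii), $\Null(G_0)$ contains $\mathcal{W}^{\perp}\otimes\R^q$, which has dimension at least $q\geq2$. This also shows that the subspace found in Step 1 is the smallest one for which \eqref{eq:plucker} holds.

If $\dim\mathcal{W}<q$, then $\wedge^qz\equiv0$ and $f$ is constant. If $q\leq\dim\mathcal{W}<m$, take $f=|\wedge^qz|^2$. Its exact active subspace is $\mathcal{W}'\otimes\R^q$ for some nonzero $\mathcal{W}'\subseteq\mathcal{W}$. The orthogonal group of $\mathcal{W}$ acts by isometries that fix $p_0$ and $f$, so by \eqref{eq:null} it preserves $\mathcal{W}'$. Hence $\mathcal{W}'=\mathcal{W}$.
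\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:spd}]
A subspace of dimension at least three contains two matrices that are independent modulo $I$, so (i) implies (ii).

Assume (ii). By Thm.~\ref{thm:brackets}(i), $df$ annihilates $\ker d(\det)$ on a dense set, and hence everywhere. In normal coordinates $\det P=e^{\tr x}$, and the hyperplanes of constant trace meet the ball in convex sets. This gives (iii).

Assume (iii). Since $X_v\log\det=\tr v$, every traceless $v$ is inactive. So $\Range(G_0)\subseteq\spn\{I\}$, and (i) follows because $n\geq6$.
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:floor}]
Suppose not, and take responses that satisfy the hypotheses with $\lambda_{n-1}\to0$. By the Arzel\`a--Ascoli theorem a subsequence converges in $C^1(\mathcal{X})$, and $G_0$ is continuous in that topology. The limit has $\lambda_{n-1}=0$ and $|\nabla f(p_0)|\geq1$. This contradicts Thm.~\ref{thm:kendall} or Thm.~\ref{thm:grassmann}. On $\SPD(q)$ the corresponding limit has $\lambda_{n-2}=0$, so it is a function of the determinant by Thm.~\ref{thm:spd}. Its gradient at $I$ then has no traceless part, which is again a contradiction.
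\end{proof}

\end{document}
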